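\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\sP}{\mathsf P}
\newcommand{\sD}{\mathsf D}
\newcommand{\sh}{\mathsf h}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
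\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf 1}

\title{\textbf{Diffusion Models Debias Their Own Means:\\ Efficient Inference and the Deep Bootstrap}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of a nonparametric generator normally enters at first order into every statistic computed from its samples. We prove that means generated by a trained diffusion model are an exception. Network classes with a free first layer have a Galilean symmetry, and the derivative of the flow matching loss along this symmetry equals the error of the generated mean, up to a term of the order of the excess risk. Training makes the derivative vanish. Consequently, weighted averages of the generated regression function are asymptotically linear, with a remainder that is the \emph{square} of the nonparametric error. This holds for all weights in the span of the input features, for any architecture behind the first layer, and for any bounded response. When the excess risk is below $n^{-1/2}$, up to logarithms, these plug-in estimators are root-$n$ normal and semiparametrically efficient without a correction step or sample splitting. We also prove that a network which is accurate for the data is accurate for the law it generates. Together the two results show that the deep bootstrap, which retrains the network on its own output, has asymptotically exact coverage for these averages. An explicit example shows that the order of the remainder is sharp, and that the cancellation fails for variances and for the deterministic sampler.

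\medskip\noindent{\bf KEY WORDS}: Bootstrap, Conditional diffusion model, Flow matching, Semiparametric efficiency, Synthetic data.
\end{abstract}

\section{Introduction}

Generated samples increasingly stand in for data. Analysts compute averages, regression coefficients and treatment effects from them, and need standard errors for the results. Semiparametric theory gives a reason for caution. A flexible model converges slowly, and its error usually passes at first order into any functional of it \citep{chern}. For generative adversarial networks and variational autoencoders, \citet{decr} observe that even the synthetic mean converges more slowly than $n^{-1/2}$, and they propose a correction after training.

The deep bootstrap of \citet{cjks} makes no such correction. Given observations $(X_i,Y_i)_{i=1}^n$, it trains a conditional diffusion model and estimates $f_0(x)=\E[Y\mid X=x]$ by the mean $\wh f(x)$ of generated responses. It then retrains the model on synthetic responses to measure uncertainty. For a $\beta$-H\"older conditional density, with covariates of dimension $d_X$ and responses of dimension $d$, those authors bound the error of $\wh f$ by the density estimation rate $n^{-\beta/(2\beta+d_X+d)}$, up to logarithms. Their coverage theorem \emph{assumes} that the normalized error has a limit law which the bootstrap reproduces. Their bootstrap error bound further assumes that the generated density is H\"older. What is missing is a distribution theory for means generated by a fully trained, nonlinear network.

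This paper gives such a theory. It rests on a symmetry of the network class. Let $v$ be a velocity field and define its \emph{boost}
\[
v^b(t,u)=v(t,u+(1-t)b)+b,\qquad b\in\R^d .
\]
In the parametrization of Section~\ref{sec:model}, a boost changes only the weights of the first layer. Let $L$ be the flow matching loss, and let $\mu(v)$ be the mean produced by the usual stochastic sampler. We prove that
\begin{equation}\label{eq:intro}
\mu(v)-\E Y=\nabla_bL(v^b)\big|_{b=0}+\widetilde O\big(L(v)-\min L\big).
\end{equation}
For a general field, the left side has the order of the square root of the excess loss. A trained network is stationary in its first layer, so the leading term on the right disappears.

\subsection{Contributions}
\begin{itemize}
\item We prove \eqref{eq:intro} for every bounded measurable field, with no density or smoothness assumption (Theorem~\ref{thm:identity}).
\item We deduce a nonasymptotic linear expansion of $\int\lambda\cdot\wh f\,dP_X$ for every weight $\lambda$ in the span of the input features (Theorem~\ref{thm:linear}). In the H\"older model of \citet{cjks}, the remainder for ReLU networks is $n^{-2\beta/(2\beta+d_X+d)+o(1)}$, the square of their rate. Plug-in estimation is therefore efficient when $\beta>(d_X+d)/2$.
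\item We show that the excess risk of a network under its own generated law is at most a logarithmic multiple of its excess risk under the data (Lemma~\ref{lem:gen}). This gives validity of the deep bootstrap with no assumption on the generated density and no assumed limit law (Theorem~\ref{thm:boot}).
\item For a scalar response and binned covariates, no bound on the size of the network is needed (Theorem~\ref{thm:group}).
\item We show that the remainder is sharp up to a logarithm, and that neither variances nor the probability flow sampler share the cancellation (Proposition~\ref{prop:sharp}).
\end{itemize}

\subsection{Related Work}

\noindent\textbf{Bootstrap.} \citet{tran} and \citet{linhan} prove consistency of resampling from a fitted generator for M-estimators, isotonic regression and empirical processes. \citet{liangma} treat high-dimensional least squares. In those papers the generator supplies the resamples and the statistic is a classical one. In the deep bootstrap the statistic is itself the output of a retrained generator, and its asymptotic linearity is the main difficulty. \citet{tangw} give general conditions for bootstrapping asymptotically linear estimators built on machine learning.

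\medskip\noindent\textbf{Diffusion Models.} Nonparametric theory has concentrated on rates for the whole distribution \citep{oko,cjks}. Asymptotic efficiency of denoising score matching is known for parametric families \citep{chewi}, and \citet{miyatake} studies asymptotic variances in linear score classes. \citet{yao} build moment matching into a sampler that uses no training. We know of no earlier efficiency result for plug-in functionals of a fully trained nonparametric diffusion network.

\medskip\noindent\textbf{Plug-in Efficiency.} Some nonparametric estimators can be plugged into functionals without loss \citep{shen,bickel}. The usual proof perturbs the estimator along an approximation of a Riesz representer, which a network class of fixed size need not allow. Closest in spirit to our result is the fact that the log-concave maximum likelihood estimator preserves the sample mean, because its model is closed under exponential tilting \citep{dr}. That a tilt shifts the argument of the \emph{exact} denoiser is familiar from stochastic localization \citep{montanari}. A learned field is in general not the exact field of any law, and its boost does not tilt its output. Identity \eqref{eq:intro} shows what remains true in that case.

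\subsection{Preliminary}

\noindent\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm, $\K=[-1,1]^d$, and $\Pi$ for the projection onto $\K$. Throughout, $A=\log n$, and $[z]$ is $z$ clipped coordinatewise to $[-A,A]$. The vector $Z$ is standard Gaussian in $\R^d$ and independent of everything else. For $t\in(0,1)$ we put $s=t/(1-t)$, so that $dt/t^2=ds/s^2$. Unless stated otherwise, constants in $\lesssim$ and $O(\cdot)$ depend only on $d$, and $n$ exceeds a threshold depending only on $d$. Laws, classes and features may vary with $n$. Suprema and selections are assumed measurable.

The squared Hellinger distance is $\sh^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. We use the standard inequalities
\begin{equation}\label{eq:hell}
\sh^2\le\KL,\qquad
\sh^2\le\int\frac{(d\nu-d\nu')^2}{d\nu+d\nu'}\le2\sh^2,\qquad
\int g\,d\nu'\le2\int g\,d\nu+2\|g\|_\infty\sh^2\quad(g\ge0).
\end{equation}

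\begin{definition}[Velocity and excess risk]
For $Y\sim Q$, let $U_t=tY+(1-t)Z$ and let $Q_t$ be its law. A \emph{field} is a measurable map $v:(0,1)\times\R^d\to\R^d$. Set
\[
v_Q(t,u)=\E[Y-Z\mid U_t=u],\quad
\|v\|_Q^2=\int_0^1\E|v(t,U_t)|^2dt,\quad
\cE_Q(v)=\|v-v_Q\|_Q^2 .
\]
We write $\mu_Q=\E Y$, and $\|\cdot\|_y$ for the norm when $Q$ is the point mass at $y$.
\end{definition}

\begin{definition}[Smoothed Hellinger distance]
$\sD(Q,Q')=\int_0^1\sh^2(Q_t,Q'_t)\,t^{-2}dt$. Its square root satisfies the triangle inequality.
\end{definition}

\subsection{Outlines}
Section~\ref{sec:method} describes the model and the bootstrap, and Section~\ref{sec:theory} states the results. Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the Appendix.

\section{Method}\label{sec:method}

\subsection{Conditional Diffusion Model}\label{sec:model}

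\noindent\textbf{Score Matching.} We use denoising score matching in its standard flow matching form \citep{lipman}:
\[
\ell(v,y)=\int_0^1\E\big|v(t,ty+(1-t)Z)-(y-Z)\big|^2dt .
\]
For $Y\sim Q$ we have $\E\ell(v,Y)-\E\ell(v_Q,Y)=\cE_Q(v)$. The change of variables $Z\mapsto Z+b$ gives
\begin{equation}\label{eq:CM}
\ell(v^b,y)=\int_0^1\E\Big[\big|v(t,ty+(1-t)Z)-(y-Z)\big|^2e^{b\cdot Z-|b|^2/2}\Big]dt .
\end{equation}
Thus the loss is smooth along boosts even when $v$ is not. Its gradient at $b=0$ is
\[
G(v,y)=\int_0^1\E\Big[\big|v(t,ty+(1-t)Z)-(y-Z)\big|^2Z\Big]dt,
\]
and we write $G_Q(v)=\E G(v,Y)$.

\medskip\noindent\textbf{Sampling.} For a bounded field, the sampler is the weak solution of
\begin{equation}\label{eq:sde}
dW_t=2t\,v(t,W_t/t)\,dt+\sqrt{2t(1-t)}\,dB_t,\qquad W_0=0,\quad 0\le t\le1,
\end{equation}
and $\mu(v)=\E W_1$. This is the usual reverse-time diffusion in the linear schedule \citep{domingo}, written for $W_t=tU_t$. It is the sampler of \citet{cjks} after a deterministic change of time and scale. Their loss differs from ours by the time weight $t/(1-t)$.

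Since responses lie in $\K$, we project the output, and we allow for numerical error. The \emph{generated law} $Q^v$ is any fixed choice of a law on $\K$ within $2$-Wasserstein distance $1/n$ of the law of $\Pi W_1$.

\medskip\noindent\textbf{Networks.} Let $\psi(x)\in\R^p$ be the features fed to the network, for example $\psi(x)=(1,x)$. Put
\[
\Lambda=\{x\mapsto\Gamma\psi(x):\Gamma\in\R^{d\times p}\},\qquad
\Lambda_1=\{\lambda\in\Lambda:\textstyle\sup_x|\lambda(x)|\le1\}.
\]
A conditional field $N$ assigns a field $N_x$ to each $x$. Its boost by $\lambda\in\Lambda$ is given by $(N^\lambda)_x=(N_x)^{\lambda(x)}$. A class $\cN$ of conditional fields is \emph{invariant} if it is closed under these boosts.

The basic example is a network that predicts the clean response from the time, the noisy response scaled to unit noise, and the features:
\begin{equation}\label{eq:net}
N_x(t,u)=\frac{\Phi\big(\mathbf a t+\mathbf B\,\frac{u}{1-t}+\mathbf C\psi(x)\big)-u}{1-t}.
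\end{equation}
A boost replaces $\mathbf C$ by $\mathbf C+\mathbf B\Gamma$. The class is therefore invariant whenever $\mathbf C$ is unrestricted, \emph{whatever the class of maps $\Phi$}. A multilayer perceptron that outputs the velocity directly from $(t,u,x)$ is invariant under constant boosts, so our results apply to it with $\psi=1$.

As is customary, outputs are clipped. We set $\cV=\{[N]:N\in\cN\}$ and $\wh L(v)=n^{-1}\sum_i\ell(v_{X_i},Y_i)$.

\begin{definition}[Trained network]\label{def:trained}
Let $0<\eta\le1$. We call $\wh N\in\cN$ \emph{$\eta$-trained} if
\begin{enumerate}
\item[(T1)] $\wh L([\wh N])\le\inf_{\cV}\wh L+\eta$;
\item[(T2)] for each $\lambda\in\Lambda_1$ there is $h\in(0,\eta]$ with $\wh L([\wh N^{h\lambda}])\ge\wh L([\wh N])-h\eta$.
\end{enumerate}
\end{definition}

In an invariant class, every empirical risk minimizer with tolerance $\eta^2$ is $\eta$-trained: take $h=\eta$. So is every network \eqref{eq:net} that satisfies (T1) and is a local minimizer in $\mathbf C$. Condition (T2) thus asks for nothing beyond ordinary training.

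For $v\in\cV$, let $f_v(x)$ be the mean of $Q^{v_x}$. We write $\wh v=[\wh N]$, $\wh P_x=Q^{\wh v_x}$ and $\wh f=f_{\wh v}$.

\subsection{Bootstrap via Conditional Diffusion Model}\label{sec:boot}

Let $P_X=n^{-1}\sum_i\operatorname{Law}(X_i)$. For $\lambda\in\Lambda_1$, the target and its estimator are
\[
\theta=\int\lambda\cdot f_0\,dP_X,\qquad \wh\theta=\int\lambda\cdot\wh f\,dP_X .
\]
For a fixed design, or conditionally on the covariates, $P_X$ is the empirical design. For an i.i.d.\ design it is the covariate law, which we then take to be available for sampling. We treat generated means as exact, since simulation gives them to any accuracy. The deep bootstrap proceeds as follows.
\begin{enumerate}
\item[(I)] Obtain an $\eta$-trained network from $(X_i,Y_i)_{i=1}^n$ and compute $\wh\theta$.
\item[(II)] Draw $Y_i^*\sim\wh P_{X_i}$ independently. Obtain an $\eta$-trained network from $(X_i,Y_i^*)_{i=1}^n$ and compute $\wh v^*$, $\wh f^*$ and $\wh\theta^*$.
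\item[(III)] Repeat (II) independently $\mathcal B$ times. With $\wh q$ the empirical quantile function of $\wh\theta^*-\wh\theta$, report
\begin{equation}\label{eq:ci}
\big[\wh\theta-\wh q(1-\alpha/2),\ \wh\theta-\wh q(\alpha/2)\big].
\end{equation}
\end{enumerate}
Replacing $\wh\theta,\wh\theta^*$ by $\wh f(x),\wh f^*(x)$ gives the pointwise interval $\mathrm{CI}(x)$ of \citet{cjks}.

\section{Theory}\label{sec:theory}

\subsection{The Generated Mean}

The first two results are deterministic.

\begin{theorem}[Mean Identity]\label{thm:identity}
\textup{(a)} Let $a\ge1$. Suppose that $\E Y_j^4\le a^4$ for each coordinate of $Y\sim Q$, and that $v$ takes values in $[-a,a]^d$. Then, with an absolute constant $C$ and for every $r>0$,
\[
\big\|\mu(v)-\mu_Q-G_Q(v)\big\|_\infty\le(4a+3+r)\,\cE_Q(v)+Cda^2e^{-r^2/8}.
\]
\textup{(b)} If $Q$ is supported in $\K$, then $G(v_Q,y)=\mu_Q-y$ for $Q$-almost every $y$.
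\end{theorem}

Part (a) is \eqref{eq:intro}. Part (b) says that, at the true field, the contribution of one observation to the gradient is minus the influence function of the mean.

\begin{lemma}[The Generated Law]\label{lem:gen}
Let $Q,Q'$ be laws on $\K$, and let $v$ take values in $[-A,A]^d$. Then
\begin{enumerate}
\item[\textup{(a)}] $|\mu_{Q^v}-\mu_Q-G_Q(v)|\lesssim A\,\cE_Q(v)+n^{-1}$;
\item[\textup{(b)}] $\sD(Q,Q^v)\lesssim A^3\cE_Q(v)+n^{-1}$;
\item[\textup{(c)}] $\cE_{Q'}(v)\lesssim\cE_Q(v)+A^2\sD(Q,Q')+n^{-2}$, and $\|\Cov Q-\Cov Q'\|\lesssim\sD(Q,Q')^{1/2}$.
\end{enumerate}
In particular, $\cE_{Q^v}(v)\lesssim(\cE_Q(v)+n^{-1})\log^5n$.
\end{lemma}

\begin{remark}
The last inequality supplies the approximation step for retraining. The class contains a good field for the synthetic law, namely the network that generated it. Part (c) is a counterpart of the relative-Fisher transfer of \citet{cjks}. It uses an average Hellinger distance where they use a uniform bound on a density ratio, which is not available for a generated law.
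\end{remark}

\subsection{Asymptotic Linearity and Efficiency}

\begin{assumption}[Bounded Response]\label{ass:data}
The pairs $(X_i,Y_i)$ are independent. Given $X_i=x$, the response $Y_i$ has a law $P_x$ on $\K$, with mean $f_0(x)$.
\end{assumption}

\begin{assumption}[Complexity]\label{ass:entropy}
There is $H\ge1$ such that, for every probability measure $\nu$ on $(t,u,x)$ and every $\epsilon\in(0,1)$, the class $\cV$ has an $\epsilon$-net in $L^2(\nu)$ with at most $(n/\epsilon)^H$ elements.
\end{assumption}

For ReLU networks, $H$ is the number of nonzero weights times the depth, up to logarithms, with no bound on the size of the weights (Appendix~\ref{app:approx}). Define
\[
\cE(v)=\int\cE_{P_x}(v_x)\,dP_X(x),\qquad
\delta_n=\inf_{v\in\cV}\cE(v)+\frac{H+p}{n}+\eta .
\]
This is the usual oracle bound on the \emph{squared} error of the field.

\begin{theorem}[Automatic Debiasing]\label{thm:linear}
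Under Assumptions~\ref{ass:data} and~\ref{ass:entropy}, every $\eta$-trained network satisfies $\E\,\cE(\wh v)\lesssim\delta_n\log^3n$ and
\[
\E\sup_{\lambda\in\Lambda_1}\left|\int\lambda\cdot(\wh f-f_0)\,dP_X-\frac1n\sum_{i=1}^n\lambda(X_i)\cdot\big(Y_i-f_0(X_i)\big)\right|\lesssim\delta_n\log^4n .
\]
\end{theorem}

\begin{remark}[Efficiency]\label{rem:eff}
Suppose that $\delta_n\log^4n=o(n^{-1/2})$. For a fixed design with a well-conditioned Gram matrix and a fixed number of bounded features, the least squares coefficients of $\wh f(X_i)$ on $\psi(X_i)$ equal those of the real responses up to $o_P(n^{-1/2})$.

For an i.i.d.\ design, $\wh\theta$ is asymptotically linear with influence function $\lambda(x)\cdot(y-f_0(x))$. This is the efficient influence function when $P_X$ is known, since it is a gradient of $\theta$ with conditional mean zero \citep[Chapter 25]{vdv}. The generator then improves on the raw average $n^{-1}\sum_i\lambda(X_i)\cdot Y_i$, whose asymptotic variance is larger by $\Var(\lambda(X)\cdot f_0(X))$. For example, suppose that one input is a binary treatment $T$, randomized with probability $\pi$. A weight proportional to $T-\pi$ gives an efficient covariate-adjusted estimate of the average treatment effect.
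\end{remark}

Any structure that makes $\delta_n$ small can be used in Theorem~\ref{thm:linear}. We work out the model of \citet{cjks}.

\begin{corollary}[H\"older Densities]\label{cor:holder}
Let $X_i\in[-1,1]^{d_X}$ and $\psi(x)=(1,x)$. Suppose that $P_x$ has a density $p_0(y\mid x)$ on $\K$ that is bounded above and below by positive constants and lies in a fixed $\beta$-H\"older ball in $(y,x)$. There is an invariant class \eqref{eq:net} of ReLU networks, specified only by depth, width and sparsity, for which Assumption~\ref{ass:entropy} holds and
\[
\delta_n\le n^{-\frac{2\beta}{2\beta+d_X+d}+o(1)}+\eta,
\]
uniformly over this model. If $\beta>(d_X+d)/2$ and $\eta\le n^{-c}$ for some $c>1/2$, then Remark~\ref{rem:eff} applies, and so does Theorem~\ref{thm:boot} whenever $\sigma_n$ is bounded away from zero.
\end{corollary}

\subsection{Convergence of Bootstrap}

Fix a deterministic $\lambda=\lambda_n\in\Lambda_1$ and put $\sigma_n^2=\int\lambda(x)^\top\Cov(P_x)\lambda(x)\,dP_X(x)$. Let $F$ be the standard normal distribution function. Let $\Pr^*$ denote probability given the data and the first trained network.

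\begin{theorem}[Validity of the Deep Bootstrap]\label{thm:boot}
Suppose that Assumptions~\ref{ass:data} and~\ref{ass:entropy} hold, that $\Cov(P_x)\succeq cI$ for a fixed $c>0$, and that
\[
\delta_n\log^{12}n=o(\sigma_n/\sqrt n).
\]
Then $\sqrt n(\wh\theta-\theta)/\sigma_n$ converges in law to a standard normal variable, and
\[
\sup_z\Big|{\Pr}^*\big\{\sqrt n(\wh\theta^*-\wh\theta)/\sigma_n\le z\big\}-F(z)\Big|\to0\quad\text{in probability}.
\]
If $\mathcal B\to\infty$, the interval \eqref{eq:ci} covers $\theta$ with probability tending to $1-\alpha$.
\end{theorem}

For $\wh\theta$, this proves the consistency at the stochastic scale that \citet[Assumption 3.3]{cjks} postulate for $\wh f(x)$. The laws may vary with $n$, so coverage is uniform over any model on which the hypotheses hold uniformly.

In one important case the complexity assumption can be dropped. Let $d=1$ and let the pairs be i.i.d. Partition the covariate space into cells $I_1,\dots,I_K$ with probabilities $\pi_k$. Let $\psi$ be the vector of cell indicators, and let the networks depend on $x$ only through $\psi(x)$. This is a class-conditional diffusion model with a learned embedding and shared weights. Write $P_k$ for the law of $Y$ given $X\in I_k$. Write $n_k$, $\bar Y_k$ and $\wh f_k$ for the count, the sample mean and the generated mean in cell $k$. Set
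\[
\delta_n'=\inf_{v\in\cV}\sum_k\pi_k\cE_{P_k}(v_k)+\frac Kn+\eta .
\]

\begin{theorem}[Networks of Arbitrary Size]\label{thm:group}
In this setting, under Assumption~\ref{ass:data} alone,
\[
\E\sum_k\frac{n_k}n\,|\wh f_k-\bar Y_k|\lesssim\delta_n'\log^2n .
\]
Suppose in addition that $\pi_k\asymp1/K$ uniformly, that $\Var P_k\ge c>0$, and that both $\delta_n'\log^8n$ and $\E|f_0(X)-\E[Y\mid\psi(X)]|$ are $o(\sqrt{K/n})$. If $\mathcal B\to\infty$, then
\[
\int\big|\Pr\{f_0(x)\in\mathrm{CI}(x)\}-(1-\alpha)\big|\,dP_X(x)\to0 .
\]
\end{theorem}

\begin{remark}
The approximation term in $\delta_n'$ decreases as the class grows, and it is $O(n^{-2})$ for all sufficiently wide networks by universal approximation. The theorem therefore covers the whole range from moderately accurate networks to networks that memorize the sample.

Suppose that $f_0$ is $\beta$-H\"older on a cube, with $\beta\le1$, and that the design density is bounded above and below. Cubic cells with $K\asymp\gamma_nn^{d_X/(2\beta+d_X)}$, where $\gamma_n\to\infty$ arbitrarily slowly, meet the conditions on the partition. The intervals then have length of order $\sqrt{\gamma_n}\,n^{-\beta/(2\beta+d_X)}$.
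\end{remark}

\section{An Explicit Example}\label{sec:example}

The following example marks the limits of the cancellation. The probability flow sampler solves $\dot u_t=v(t,u_t)$ from a standard Gaussian $u_0$.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $d=1$ and let $Q$ be standard Gaussian. For all small $\epsilon>0$ there is a field $v$ with $|v|\le\log(1/\epsilon)$, $\cE_Q(v)\asymp\epsilon^2$ and $G_Q(v)=O(\epsilon^3)$, such that
\[
\mu(v)=\epsilon^2+O(\epsilon^3),\qquad \Var W_1\ge1+\epsilon/2,\qquad \E u_1\ge\epsilon/6 .
\]
\end{proposition}

\begin{proof}
Put $\rho_t^2=t^2+(1-t)^2$. Then $v_Q(t,u)=(2t-1)u/\rho_t^2$. The residual $Y-Z-v_Q(t,U_t)$ is independent of $U_t$ and has variance $\rho_t^{-2}$. Let $\chi=\one_{[1/4,1/2]}-\one_{[3/4,1)}$ and $\iota=\one_{(1/2,3/4)}$, and consider
\[
w(t,u)=v_Q(t,u)+2\epsilon\big\{\chi(t)\rho_t^2/t+\iota(t)u\big\}.
\]
Clearly $\cE_Q(w)\asymp\epsilon^2$. In formula \eqref{eq:Gexp} below, the term $\E[e_t^2Z]$ vanishes by symmetry, so $G_Q(w)=4\epsilon\int\chi=0$.

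Under \eqref{eq:sde} with the field $w$, the process $S_t=W_t/\rho_t^2$ solves
\[
dS_t=4\epsilon\{\chi(t)+\iota(t)S_t\}\,dt+\rho_t^{-2}\sqrt{2t(1-t)}\,dB_t .
\]
Hence $\E W_1=\epsilon(e^\epsilon-1)$. The function $2t(1-t)/\rho_t^4$ has integral $1/2$ on each half of $[0,1]$, so $\Var W_1\ge(e^{2\epsilon}+1)/2\ge1+\epsilon$. Solving the equation for $u_t/\rho_t$ in the same way gives
\[
\E u_1=2\epsilon\Big(e^{\epsilon/2}\int_{1/4}^{1/2}\frac{\rho_t}t\,dt-\int_{3/4}^1\frac{\rho_t}t\,dt\Big)\ge\frac\epsilon2\Big(\sqrt2-\frac{\sqrt{10}}3\Big)>0.18\,\epsilon .
\]

Let $v$ be $w$ clipped at $\log(1/\epsilon)$. Both fields are Lipschitz in $u$, uniformly in $t$ and $\epsilon$. For the field $w$, the variables $U_t$, $W_t/t$ and $u_t$ are Gaussian with bounded mean and variance. By Gaussian tail bounds and Gronwall's inequality, clipping changes each quantity above by $O(\epsilon^3)$.
\end{proof}

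\begin{remark}
The threshold $n^{-1/2}$ also appears in this example. Minimize the empirical loss over the invariant class $\{w^b:b\in\R\}$, without clipping. The loss is quadratic in $b$ with curvature of order one, and its slope at zero is a centered sample average. Thus $\wh b=O_P(n^{-1/2})$, and the generated mean is $\epsilon(e^\epsilon-1)+O_P(n^{-1/2})$. It is not root-$n$ consistent when $\epsilon^2\gg n^{-1/2}$. For $n^{-1/2}\ll\epsilon\ll n^{-1/4}$, the same trained field gives a root-$n$ consistent mean with the stochastic sampler and fails to do so with the deterministic one.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Stationarity of the flow matching loss in the first layer is, up to second order, the estimating equation for the mean. Ordinary training therefore performs the correction that semiparametric theory would add afterwards, and retraining on synthetic data reproduces the resulting sampling law.

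The results concern the stochastic sampler and the flow matching time weight. We have not treated the likelihood weight used by \citet{cjks}, for which the matching boost is unbounded at the pure-noise end. Our pointwise statement requires binned covariates and holds on average over $x$. The pointwise law of $\wh f(x)$ for a network with continuous inputs is not determined by these arguments.

\section*{Appendix}
\appendix

Appendix~\ref{app:identity} proves the mean identity and Appendix~\ref{app:gen} studies the generated law. Appendices~\ref{app:linear} and~\ref{app:boot} prove the statistical theorems, and Appendix~\ref{app:approx} proves Corollary~\ref{cor:holder}.

\section{The Mean Identity}\label{app:identity}

\subsection{Path laws}

Let $Y\sim Q$ and let $B^0$ be an independent Brownian motion. Realize the noise as $Z_t=B^0_{s^2}/s$, and put
\[
U_t=tY+(1-t)Z_t,\qquad V_t=Y-Z_t,\qquad W_t=tU_t=t^2Y+(1-t)^2B^0_{s^2}.
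\]
Then $W$ is continuous on $[0,1]$, with $W_0=0$ and $W_1=Y$. It satisfies
\[
dW_t=2tV_t\,dt+\sqrt{2t(1-t)}\,dB'_t
\]
for a Brownian motion $B'$ independent of $Y$. Write $\sP^Q$ for the law of $W$ and $(\cF_t)$ for its filtration. Write $\sP^v$ for the law of \eqref{eq:sde}. A subscript $t$ on a path law denotes restriction to $\cF_t$. We abbreviate $v_t=v(t,U_t)$ and set
\[
e_t=v_t-v_{Q,t},\qquad \xi_t=V_t-v_{Q,t},\qquad g_t=\sqrt{2t/(1-t)} .
\]
Note that
\begin{equation}\label{eq:alg}
Z_t=U_t-t(v_{Q,t}+\xi_t),\qquad Y=U_t+(1-t)(v_{Q,t}+\xi_t).
\end{equation}

The likelihood of $y$ given $\cF_t$ is proportional to $\exp\{y\cdot W_t/(1-t)^2-s^2|y|^2/2\}$, so $W_t$ is sufficient for $Y$. Hence $\E[\xi_t\mid\cF_t]=0$. By the innovation theorem, $B_t=B'_t+\int_0^tg_r\xi_r\,dr$ is an $(\cF_t)$-Brownian motion on $[0,1)$, and $W$ solves \eqref{eq:sde} with the field $v_Q$.

We use Girsanov's theorem in the following form \citep[Chapter 7]{ls}. If the time integral of the squared ratio of drift to noise coefficient is almost surely finite, both under the law of the process and under the driftless law, then the two laws are equivalent, with the usual exponential density. For $t<1$ this applies to $\sP^v_t$ when $v$ is bounded. It applies to $\sP^Q_t$ when $Q$ is a point mass, since $\E|W_r/r|^2$ is then bounded under both laws. By mixing, every $\sP^Q_t$ is equivalent to the driftless law, and its drift integral has finite mean under $\sP^Q$. Consequently
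\[
\frac{d\sP^v_t}{d\sP^Q_t}=\mathcal L_t=\exp\Big(M_t-\tfrac12\langle M\rangle_t\Big),\qquad M_t=\int_0^tg_re_r\cdot dB_r .
\]
With expectations under $\sP^Q$, define
\[
\kappa(t)=\KL(\sP^Q_t\|\sP^v_t)=\tfrac12\E M_t^2=\int_0^t\frac r{1-r}\,\E|e_r|^2dr .
\]
Then
\begin{equation}\label{eq:kappa}
\kappa(t)\le\frac{\cE_Q(v)}{1-t},\qquad \int_0^1\kappa(t)\,dt\le\cE_Q(v).
\end{equation}

Let $Q$ and $R$ be laws on $\K$. The same computation applies with $v=v_R$ and with $\sP^R$ in place of $\sP^v$. By sufficiency, $\kappa(t)=\KL(Q_t\|R_t)$ in this case. Since $\int_r^1t^{-2}dt=(1-r)/r$, we obtain
\begin{equation}\label{eq:verdu}
\cE_Q(v_R)=\int_0^1\KL(Q_t\|R_t)\,t^{-2}dt .
\end{equation}
This is a weighted form of the mismatched estimation formula of \citet{verdu}.

\subsection{Proof of Theorem~\ref{thm:identity}}

\emph{Step 1: expansion of the generated mean.} We have $\mu(v)=\int_0^12t\,\E[\mathcal L_tv_t]\,dt$ and $\mu_Q=\int_0^12t\,\E v_{Q,t}\,dt$. Therefore $\mu(v)-\mu_Q=I+R_1+R_2$, where
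\begin{gather*}
I=\int_0^12t\,\E[e_t+M_tv_{Q,t}]\,dt,\\
R_1=\int_0^12t\,\E[(\mathcal L_t-1-M_t)v_t]\,dt,\qquad
R_2=\int_0^12t\,\E[M_te_t]\,dt .
\end{gather*}
The variable $\mathcal L_t-1-\log\mathcal L_t$ is nonnegative with mean $\kappa(t)$, and so is $\langle M\rangle_t/2$. Their difference is $\mathcal L_t-1-M_t$. Hence $\E|\mathcal L_t-1-M_t|\le2\kappa(t)$, and \eqref{eq:kappa} gives $\|R_1\|_\infty\le4a\,\cE_Q(v)$. By Cauchy--Schwarz and \eqref{eq:kappa}, $|R_2|\le2\sqrt2\,\cE_Q(v)$, and the integral $I$ converges absolutely.

\emph{Step 2: the linear term.} For $T<1$, It\^o's product rule gives
\[
\E[M_TW_T]=\int_0^T2t\,\E[e_t+M_tv_{Q,t}]\,dt .
\]
Since $\E M_T^2=O((1-T)^{-1})$ and $\E|W_T-Y|^2=O((1-T)^2)$, it follows that $I=\lim_{T\to1}\E[M_TY]$. Now write
\[
M_T=\int_0^Tg_te_t\cdot dB'_t+\int_0^Tg_t^2\,e_t\cdot\xi_t\,dt .
\]
The first integral has mean zero given $Y$. In the second we use \eqref{eq:alg} and $\E[\xi_t\mid U_t]=0$, which give $\E[(e_t\cdot\xi_t)Y]=(1-t)\E[(e_t\cdot\xi_t)\xi_t]$. Thus
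\[
I=\int_0^12t\,\E[(e_t\cdot\xi_t)\xi_t]\,dt .
\]

\emph{Step 3: the gradient.} The field $v_Q$ minimizes the expected loss, so $G_Q(v_Q)=0$ by \eqref{eq:CM}. Expand $|v_t-V_t|^2=|\xi_t|^2-2e_t\cdot\xi_t+|e_t|^2$. By \eqref{eq:alg}, $\E[(e_t\cdot\xi_t)Z_t]=-t\,\E[(e_t\cdot\xi_t)\xi_t]$. Therefore
\begin{equation}\label{eq:Gexp}
G_Q(v)=\int_0^12t\,\E[(e_t\cdot\xi_t)\xi_t]\,dt+\int_0^1\E[|e_t|^2Z_t]\,dt .
\end{equation}
The first term is $I$. Since $(\E|e_t|^4)^{1/2}\le Cda^2$, splitting at $|Z_{t,j}|=r$ gives
\[
\E[|e_t|^2|Z_{t,j}|]\le r\,\E|e_t|^2+Cda^2e^{-r^2/8}.
\]
This proves (a).

\emph{Step 4: proof of (b).} Let $D(t,u)$ and $\Sigma(t,u)$ be the conditional mean and covariance of $Y$ given $U_t=u$. Both are bounded, $\nabla_uD=t(1-t)^{-2}\Sigma$, and $\xi_t=(Y-D_t)/(1-t)$. Gaussian integration by parts in $Z_t$ gives
\[
\E[|\xi_t|^2Z_t\mid Y]=-\frac{2t}{(1-t)^3}\,\E[\Sigma_t(Y-D_t)\mid Y].
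\]
The process $D_t=\E[Y\mid\cF_t]$ is a martingale starting at $\mu_Q$. By It\^o's formula,
\[
dD_t=\frac{g_t}{1-t}\Sigma_t\,dB_t=\frac{g_t}{1-t}\Sigma_t\,dB'_t+\frac{2t}{(1-t)^3}\Sigma_t(Y-D_t)\,dt .
\]
Conditioning on $Y$ yields $\int_0^T\E[|\xi_t|^2Z_t\mid Y]\,dt=\mu_Q-\E[D_T\mid Y]$. Let $T\to1$. The left side tends to $G(v_Q,Y)$ in $L^1$, and $D_T\to Y$ in $L^2$. \qed

\section{The Generated Law}\label{app:gen}

For $Q$ on $\K$, Jensen's inequality gives $\E\exp\{v_{Q,j}(t,U_t)^2/8\}\le\E\exp\{(Y_j-Z_j)^2/8\}\le2$. Since $A=\log n$, we have, uniformly in $Q$,
\begin{equation}\label{eq:tail}
\cE_Q([v_Q])+\E\big|G([v_Q],Y)-G(v_Q,Y)\big|+A\int_0^1\Pr\{\|v_{Q,t}\|_\infty\ge A/2\}\,dt\lesssim n^{-2}.
\end{equation}
In this section $\cE=\cE_Q(v)$. We also use the following bound, which holds under both $\sP^Q$ and $\sP^v$:
\begin{equation}\label{eq:move}
|W_{1,j}-W_{t,j}|\le(1-t)(2A+|\zeta_j|),\qquad j\le d,
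\end{equation}
where $\zeta$ is centered Gaussian with covariance at most $I$. Under $\sP^Q$ it follows from $W_1-W_t=(1-t^2)Y-t(1-t)Z_t$. Under $\sP^v$ it follows from \eqref{eq:sde}.

\begin{proof}[Proof of Lemma~\ref{lem:gen}(a)]
Apply Theorem~\ref{thm:identity} with $a=r=A$. The numerical error moves the mean by at most $1/n$, so it remains to bound the effect of $\Pi$. Let $\epsilon_A=\Pr\{|Z_1|>A\}$. The event $\{|W_{t,j}|>1+A(1-t)\}$ has $\sP^Q$-probability at most $\epsilon_A$. By \eqref{eq:hell}, its $\sP^v$-probability is at most $2\epsilon_A+2\kappa(t)$. With \eqref{eq:move} this gives
\[
\sP^v\{|W_{1,j}|-1>4A(1-t)\}\le3\epsilon_A+2\kappa(t).
\]
Integrate over $t$, and use \eqref{eq:move} at $t=0$ for excesses above $4A$. By \eqref{eq:kappa}, the mean of $(|W_{1,j}|-1)_+$ under $\sP^v$ is at most $8A\cE+O(n^{-2})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gen}(b)]
If two laws are at $2$-Wasserstein distance $w$, convexity of relative entropy bounds the squared Hellinger distance of their smoothings by $\min(2,s^2w^2/2)$. Their distance $\sD$ is then at most $2w$. We may therefore assume that $Q^v$ is exactly the law of $\Pi W_1$.

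Take expectations under $\mathsf M=(\sP^Q+\sP^v)/2$, and let $\phi=d\sP^v/d\mathsf M-1\in[-1,1]$. Put $t_k=1-2^{-k}$ and
\[
\phi_k=\E[\phi\mid\cF_{t_k}],\qquad \Delta_k=\phi_{k+1}-\phi_k,\qquad k\ge0 .
\]
Then $\phi_0=0$, $|\Delta_k|\le2$ and $\phi=\sum_k\Delta_k$ in $L^2$. By \eqref{eq:hell} and \eqref{eq:kappa},
\begin{equation}\label{eq:incr}
\E\Delta_k^2\le\E\phi_{k+1}^2\le\min\{1,\kappa(t_{k+1})\}\le\min\{1,2^{k+1}\cE\}.
\end{equation}
Let $Y=\Pi W_1$ and $Y_k=\Pi W_{t_k}$. Fix $t$, and let $U=tY+(1-t)Z$ with $Z$ independent of the path. By \eqref{eq:hell},
\[
\sh^2(Q_t,Q^v_t)\le2\big\|\E[\phi\mid U]\big\|_2^2 .
\]

We show that smoothing hides most of a late increment $\Delta_k$. Define
\[
J_k=\exp\{s(Y_k-Y)\cdot Z-s^2|Y_k-Y|^2/2\}.
\]
For bounded $f$, a Gaussian shift gives $\E[\Delta_kJ_kf(U)]=\E[\Delta_kf(tY_k+(1-t)Z)]$. This is zero because $Y_k$ is $\cF_{t_k}$-measurable. Hence $\E[\Delta_kJ_k\mid U]=0$, and
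\[
\big\|\E[\Delta_k\mid U]\big\|_2^2\le\E[\Delta_k^2(1-J_k)^2]=\E\big[\Delta_k^2\big(e^{s^2|Y-Y_k|^2}-1\big)\big].
\]
Put $z_k=2^k|Y-Y_k|$. By \eqref{eq:move}, $z_k\le2\sqrt dA+|\zeta|$. If $sA2^{-k}\le1$, then
\[
e^{s^2|Y-Y_k|^2}-1\le s^24^{-k}z_k^2e^{z_k^2/A^2}.
\]
On $\{z_k\le3\sqrt dA\}$ the right side is $O(s^2A^24^{-k})$. Its expectation over the complement is $O(s^24^{-k}n^{-2})$. If $sA2^{-k}>1$, we use the trivial bound $\E\Delta_k^2$. In both cases,
\[
\big\|\E[\Delta_k\mid U]\big\|_2^2\lesssim\min\{1,s^2A^24^{-k}\}\,(\E\Delta_k^2+n^{-2}).
\]
Since $\int_0^\infty\min(1,s^2c^2)s^{-2}ds=2c$, Minkowski's inequality and \eqref{eq:incr} yield
\[
\sD(Q,Q^v)^{1/2}\lesssim\sum_{k\ge0}\big\{A2^{-k}(\E\Delta_k^2+n^{-2})\big\}^{1/2}\lesssim A^{1/2}\big(A\sqrt\cE+n^{-1}\big).
\]
In the last step the sum is split at $k=2\log_2n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gen}(c)]
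Let $R=(Q+Q')/2$ and $\sD=\sD(Q,Q')$. By \eqref{eq:hell}, $\KL(Q_t\|R_t)\le\chi^2(Q_t\|R_t)\le\sh^2(Q_t,Q'_t)$, and likewise for $Q'$. Thus \eqref{eq:verdu} gives $\cE_Q(v_R)\le\sD$ and $\cE_{Q'}(v_R)\le\sD$. Clipping is a contraction that fixes $v$. So the last inequality in \eqref{eq:hell} gives
\[
\|v-[v_R]\|_{Q'}^2\le2\|v-v_R\|_Q^2+8dA^2\sD\lesssim\cE+A^2\sD .
\]
By \eqref{eq:tail}, $\|[v_R]-v_{Q'}\|_{Q'}^2\lesssim\sD+n^{-2}$. The first claim follows.

For the second, choose $t\in[1/2,1)$ with $\sh^2(Q_t,Q'_t)\le2\sD$. By Cauchy--Schwarz, the first and second moments of $Q_t$ and $Q'_t$ differ by $O(\sqrt\sD)$. Finally, $\Cov Q_t-\Cov Q'_t=t^2(\Cov Q-\Cov Q')$.
\end{proof}

\section{Statistical Error}\label{app:linear}

Clipping does not commute exactly with boosts. The first lemma shows that the discrepancy is of second order.

\begin{lemma}[Boosts and Clipping]\label{lem:clip}
Let $N$ and $\bar v$ be fields, $v=[N]$, $y\in\K$ and $|b|\le h\le1$. Then
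\[
\ell([N^b],y)\le\ell(v,y)+b\cdot G(v,y)+Ch\big\{A^2h+\|v-\bar v\|_y^2+\omega(\bar v,y)\big\},
\]
where $\omega(\bar v,y)=n^{-2}+A\int_0^1\Pr\{\|\bar v(t,ty+(1-t)Z)\|_\infty\ge A/2\}\,dt$.
\end{lemma}

\begin{proof}
Evaluate all fields at $(t,ty+(1-t)Z)$. Put $V=y-Z$, $\tilde v=[N+b]-b$ and $J=e^{b\cdot Z-|b|^2/2}$. As in \eqref{eq:CM},
\[
\ell([N^b],y)=\int_0^1\E\big[(|v-V|^2+\Delta)J\big]dt,\qquad \Delta=|\tilde v-V|^2-|v-V|^2 .
\]
We have $|\tilde v-v|\le h\one\{\|v\|_\infty\ge A-1\}$, so $|\Delta|\lesssim h(A+|Z|)\one\{\|v\|_\infty\ge A-1\}$. Also $\|J-1\|_2\le2h$ and $\|J-1-b\cdot Z\|_2\le h^2$. Hence
\[
\ell([N^b],y)-\ell(v,y)-b\cdot G(v,y)\lesssim A^2h^2+hn^{-2}+hA\int_0^1\Pr\{\|v\|_\infty\ge A-1\}\,dt .
\]
For $A\ge4$, we have $\one\{\|v\|_\infty\ge A-1\}\le\one\{\|\bar v\|_\infty\ge A/2\}+16A^{-2}|v-\bar v|^2$.
\end{proof}

For a function $T$ of $(x,y)$, write $P_nT=n^{-1}\sum_iT(X_i,Y_i)$ and $\bar PT=\E P_nT$, with $T$ held fixed in the expectation. The next lemma is the offset symmetrization argument of \citet{lrs}.

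\begin{lemma}[Offset Bound]\label{lem:offset}
Let $\mathcal T$ be a class of functions bounded by $B$. Suppose that for every sample it has a $1/n$-net in $L^2(P_n)$ with at most $e^{\mathcal H}$ elements. Then, for $c>0$,
\[
\E\sup_{T\in\mathcal T}\big\{|(P_n-\bar P)T|-c(P_n+\bar P)T^2\big\}\le\frac{\mathcal H+1}{cn}+\frac{2+4cB}n .
\]
\end{lemma}

\begin{proof}
Introduce an independent copy of the sample and exchange pairs at random. The left side is then at most $2\E\sup_T\{|n^{-1}\sum_i\varepsilon_iT_i|-cP_nT^2\}$, where the $\varepsilon_i$ are independent signs and $T_i=T(X_i,Y_i)$. Passing to the net changes the supremum by at most $(1+2cB)/n$. Given the sample, $\E\exp\{\pm2c\sum_i\varepsilon_iT_i-2c^2\sum_iT_i^2\}\le1$. So the expected maximum over the net is at most $(\mathcal H+\log2)/(2cn)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{Step 1: a uniform inequality.} Let $\bar v_x=[v_{P_x}]$. For $v\in\cV$ and $\lambda\in\Lambda_1$, define three functions of $(x,y)$:
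\[
q_v=\|v_x-\bar v_x\|_y^2,\quad
T_v=\ell(v_x,y)-\ell(\bar v_x,y),\quad
T_{v,\lambda}=\lambda(x)\cdot\{G(v_x,y)-G(\bar v_x,y)\}.
\]
Clipping is a contraction, so $\bar Pq_v\le\cE(v)$. By Cauchy--Schwarz, each of the three functions changes by $O(A\|v_x-v'_x\|_y)$ when $v$ is replaced by another field $v'$ with values in $[-A,A]^d$. In particular, each has square $O(A^2q_v)$ and is bounded by $O(A^2)$.

The sample average of $\|v_x-v'_x\|_y^2$ is a squared $L^2(\nu)$ distance for a probability measure $\nu$. The set $\Lambda_1$ is the unit ball of a normed space of dimension at most $pd$. So the union of the three families and the zero function satisfies Lemma~\ref{lem:offset} with $\mathcal H\lesssim(H+p)A$. Take $c$ to be a small multiple of $A^{-2}$. We obtain $\Xi_0\ge0$ with $\E\Xi_0\lesssim A^3\delta_n$ such that
\[
|(P_n-\bar P)T|\le\tfrac16(P_n+\bar P)q_v+\Xi_0\qquad\text{for all }v,\lambda\text{ and }T\in\{q_v,T_v,T_{v,\lambda}\}.
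\]
The case $T=q_v$ gives $P_nq_v\le\frac75\bar Pq_v+\frac65\Xi_0$. With $\Xi=\frac65\Xi_0$ we conclude that
\begin{equation}\label{eq:unif}
|(P_n-\bar P)T|\le\tfrac12\cE(v)+\Xi,\qquad \E\,\Xi\lesssim A^3\delta_n .
\end{equation}

\emph{Step 2: the excess risk.} We have $\bar PT_v=\cE(v)-\cE(\bar v)$. By (T1) and \eqref{eq:unif},
\[
\cE(\wh v)\le3\inf_\cV\cE+2\eta+4\Xi .
\]
This proves the first claim.

\emph{Step 3: stationarity.} Apply Lemma~\ref{lem:clip} to each observation, with $b=h\lambda(X_i)$ and $h$ taken from (T2). Average, divide by $h$, and repeat with $-\lambda$. This gives
\[
\sup_{\lambda\in\Lambda_1}\big|P_n[\lambda(x)\cdot G(\wh v_x,y)]\big|\lesssim A^2\eta+P_nq_{\wh v}+P_n\omega(\bar v_x,y).
\]
By \eqref{eq:unif}, Step 2 and \eqref{eq:tail}, the right side has expectation $O(A^3\delta_n)$.

\emph{Step 4: the expansion.} Write $\approx$ for equality up to a term whose supremum over $\Lambda_1$, in absolute value, has expectation $O(A^4\delta_n)$. Then
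\begin{align*}
\int\lambda\cdot(\wh f-f_0)\,dP_X
&\approx\int\lambda(x)\cdot G_{P_x}(\wh v_x)\,dP_X(x)&&\text{by Lemma~\ref{lem:gen}(a) and Step 2}\\
&\approx\bar PT_{\wh v,\lambda}&&\text{by \eqref{eq:tail} and }G_Q(v_Q)=0\\
&\approx P_nT_{\wh v,\lambda}&&\text{by \eqref{eq:unif}}\\
&\approx-P_n[\lambda(x)\cdot G(\bar v_x,y)]&&\text{by Step 3}\\
&\approx P_n[\lambda(x)\cdot(y-f_0(x))]&&\text{by \eqref{eq:tail} and Theorem~\ref{thm:identity}(b).}\qedhere
\end{align*}
\end{proof}

\section{Proofs of Bootstrap Convergence}\label{app:boot}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Since $\delta_n\ge1/n$, the hypothesis implies
\begin{equation}\label{eq:scale}
n\sigma_n^2\to\infty,\qquad A^{12}\sqrt{\delta_n}=o(\sigma_n).
\end{equation}
Asymptotic normality of $\wh\theta$ follows from Theorem~\ref{thm:linear} and the Berry--Esseen inequality for bounded independent summands.

\emph{Step 1: comparison of designs.} Let $\cE_n(v)=n^{-1}\sum_i\cE_{P_{X_i}}(v_{X_i})$. Take conditional expectations given $X_1,\dots,X_n$ in \eqref{eq:unif}, and put $\Xi'=\E[\Xi\mid X_1,\dots,X_n]+C/n$. The case $T=T_v$, with \eqref{eq:tail}, gives
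\begin{equation}\label{eq:des1}
|\cE_n(v)-\cE(v)|\le\tfrac12\cE(v)+\Xi'\qquad\text{for all }v\in\cV .
\end{equation}
By Lemma~\ref{lem:gen}(a), the conditional mean of $T_{v,\lambda}$ given $x$ is $\lambda(x)\cdot(f_v-f_0)(x)+O(A\cE_{P_x}(v_x)+n^{-1})$. The case $T=T_{v,\lambda}$ and \eqref{eq:des1} therefore give
\begin{equation}\label{eq:des2}
|(P_n-\bar P)[\lambda\cdot(f_v-f_0)]|\lesssim A\{\cE_n(v)+\Xi'\}\qquad\text{for all }v\in\cV .
\end{equation}

\emph{Step 2: the retrained network.} Put $\sD_i=\sD(P_{X_i},\wh P_{X_i})$ and $\bar\sD=n^{-1}\sum_i\sD_i$. By \eqref{eq:des1}, $\E\,\cE_n(\wh v)\lesssim A^3\delta_n$. By Lemma~\ref{lem:gen}(b), $\E\bar\sD\lesssim A^6\delta_n$.

Under $\Pr^*$, the bootstrap sample satisfies Assumption~\ref{ass:data} with a fixed design and conditional laws $\wh P_x$. Let $\cE^*$ and $\delta_n^*$ be the corresponding excess risk and oracle bound. Since $\wh v\in\cV$, Lemma~\ref{lem:gen}(c) gives
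\[
\delta_n^*\le\cE^*(\wh v)+\delta_n\lesssim\cE_n(\wh v)+A^2\bar\sD+\delta_n,\qquad\text{so}\qquad\E\delta_n^*\lesssim A^8\delta_n .
\]
Let $S^*=n^{-1}\sum_i\lambda(X_i)\cdot(Y_i^*-\wh f(X_i))$. Applying Theorem~\ref{thm:linear} conditionally and then taking expectations, we get
\[
\E\,\cE^*(\wh v^*)\lesssim A^{11}\delta_n,\qquad
\E\big|P_n[\lambda\cdot(\wh f^*-\wh f)]-S^*\big|\lesssim A^{12}\delta_n .
\]
Lemma~\ref{lem:gen}(c), with the two laws interchanged, gives $\cE_n(\wh v^*)\lesssim\cE^*(\wh v^*)+A^2\bar\sD+n^{-2}$. Now use \eqref{eq:des2} for $\wh v$ and for $\wh v^*$. It follows that
\begin{equation}\label{eq:bootlin}
\E|\wh\theta^*-\wh\theta-S^*|\lesssim A^{12}\delta_n=o(\sigma_n/\sqrt n).
\end{equation}

\emph{Step 3: the variance.} Under $\Pr^*$, the variable $\sqrt nS^*$ is centered with variance $\sigma_n^{*2}=P_n[\lambda^\top\Cov(\wh P_x)\lambda]$. The variable $P_n[\lambda^\top\Cov(P_x)\lambda]$ has mean $\sigma_n^2$ and variance $O(\sigma_n^2/n)$. By Lemma~\ref{lem:gen}(c), its expected distance from $\sigma_n^{*2}$ is at most a constant times
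\[
\E\,\frac1n\sum_i|\lambda(X_i)|^2\sqrt{\sD_i}\le(\bar P|\lambda|^2)^{1/2}(\E\bar\sD)^{1/2}\lesssim c^{-1/2}\sigma_nA^3\sqrt{\delta_n}.
\]
By \eqref{eq:scale}, $\sigma_n^*/\sigma_n\to1$ in probability. The conditional Berry--Esseen inequality and \eqref{eq:bootlin} now give the second assertion.

As $\mathcal B\to\infty$, the Dvoretzky--Kiefer--Wolfowitz inequality shows that $\sqrt n\,\wh q(\tau)/\sigma_n\to F^{-1}(\tau)$ in probability for each $\tau\in(0,1)$. Slutsky's lemma gives the coverage.
\end{proof}

For Theorem~\ref{thm:group} we bound the loss that can be saved by memorizing a scalar sample. The use of $\chi^2$ mutual information follows \citet{goldfeld}.

\begin{lemma}[Memorization Gap]\label{lem:mem}
Let $Q$ be the empirical law of $m$ independent draws from a law $R$ on $[-1,1]$. Then $\E\,\cE_Q(v_R)\lesssim\log(em)/m$.
\end{lemma}

\begin{proof}
Let $\varphi_y$ be the density of $sy+Z$, and let $\varphi_R=\int\varphi_y\,dR(y)$. Then
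\[
\E\chi^2(Q_t\|R_t)=\frac{J-1}m,\qquad J=\iint\frac{\varphi_y(z)^2}{\varphi_R(z)}\,dz\,dR(y).
\]
Partition $[-1,1]$ into $k$ intervals of length $2/k$. If $y$ lies in an interval $I$ of positive mass, then $\varphi_R\ge R(I)\varphi_{R(\cdot\mid I)}$. Since $\int\varphi_y^2/\varphi_{y'}=e^{s^2(y-y')^2}$, Jensen's inequality gives $\int\varphi_y^2/\varphi_R\le e^{4s^2/k^2}/R(I)$. Hence $J\le ke^{4s^2/k^2}$. With $k=\lceil s\rceil$ we get $J-1\lesssim\min(s^2,s)$. By \eqref{eq:verdu} and $\KL\le\log(1+\chi^2)$,
\[
\E\,\cE_Q(v_R)\le\int_0^\infty\log\Big(1+\frac{C\min(s^2,s)}m\Big)\frac{ds}{s^2}\lesssim\frac{\log(em)}m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
\emph{Step 1: the first assertion.} Condition on the cell labels and ignore empty cells. Put $\wh\pi_k=n_k/n$, let $Q_k$ be the empirical law in cell $k$, and define
\[
\cE^{\rm tr}(v)=\sum_k\wh\pi_k\cE_{Q_k}(v_k),\qquad
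\wh\delta=\inf_{v\in\cV}\sum_k\wh\pi_k\cE_{P_k}(v_k)+\frac Kn+\eta .
\]
The functional $\cE^{\rm tr}$ differs from $\wh L$ by a constant. For a fixed $v$,
\[
\cE_{Q_k}(v_k)\le2\|v_k-v_{P_k}\|_{Q_k}^2+2\cE_{Q_k}(v_{P_k}),
\]
and the first norm has squared mean $\E\|v_k-v_{P_k}\|_{Q_k}^2=\cE_{P_k}(v_k)$. Thus (T1) and Lemma~\ref{lem:mem} give $\E\,\cE^{\rm tr}(\wh v)\lesssim A\wh\delta$, conditionally on the labels.

Use (T2) with $\lambda=-\operatorname{sign}G_{Q_k}(\wh v_k)$ on $I_k$, and Lemma~\ref{lem:clip} with $\bar v=[v_{Q_k}]$ in cell $k$. By \eqref{eq:tail} for $Q_k$,
\[
\sum_k\wh\pi_k|G_{Q_k}(\wh v_k)|\lesssim A^2\eta+\cE^{\rm tr}(\wh v)+n^{-2}.
\]
Lemma~\ref{lem:gen}(a) with $Q=Q_k$ now shows that $\sum_k\wh\pi_k|\wh f_k-\bar Y_k|$ has conditional mean $O(A^2\wh\delta)$. Since $\E\wh\delta\le\delta_n'$, the first assertion follows.

\emph{Step 2: the retrained network.} Lemma~\ref{lem:gen}(b) and (c), with $Q=Q_k$, give
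\[
\E\sum_k\wh\pi_k\cE_{\wh P_k}(\wh v_k)\lesssim A^6\delta_n',\qquad
\E\sum_k\wh\pi_k|\Var\wh P_k-\Var Q_k|\lesssim(A^4\delta_n')^{1/2}.
\]
The conditional bound of Step 1, applied to the bootstrap sample, then yields
\[
\E\sum_k\wh\pi_k|\wh f_k^*-\bar Y_k^*|\lesssim A^8\delta_n' .
\]

\emph{Step 3: coverage.} The hypotheses imply $KA^{16}/n\to0$. So $n\pi_k/2\le n_k\le2n\pi_k$ for all $k$, with probability tending to one. For $x\in I_k$ let
\[
Z_n(x)=\sqrt{n/K}\,\big\{|\wh f_k-\bar Y_k|+|\wh f_k^*-\bar Y_k^*|+|f_0(x)-\mu_{P_k}|\big\}+|\Var\wh P_k-\Var Q_k|,
\]
with $Z_n(x)=1$ if the cell is empty. Put $\epsilon_n(x)=\E\min\{1,Z_n(x)\}$. Steps 1 and 2 and the hypotheses show that $\int\epsilon_n\,dP_X\to0$.

Let $x_n\in I_{k}$, with $k=k_n$, be any sequence for which $\epsilon_n(x_n)\to0$. Up to $o_P(\sqrt{K/n})$, we have $\wh f(x_n)-f_0(x_n)=\bar Y_k-\mu_{P_k}$ and $\wh f^*(x_n)-\wh f(x_n)=\bar Y^*_k-\wh f_k$. These are centered averages of $n_k$ bounded i.i.d.\ variables, given the labels and under $\Pr^*$ respectively. Moreover $\Var\wh P_k/\Var P_k\to1$ in probability. As in the proof of Theorem~\ref{thm:boot}, the coverage at $x_n$ tends to $1-\alpha$.

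The sequence was arbitrary. Hence the convergence is uniform on the set where $\epsilon_n\le(\int\epsilon_n\,dP_X)^{1/2}$, whose $P_X$-probability tends to one.
\end{proof}

\section{Approximation Error}\label{app:approx}

Here constants may depend on the H\"older model, and $\mathrm{pl}(n)$ denotes a fixed power of $\log n$. Let $\cM=\lceil n^{1/(2\beta+d_X+d)}\rceil$. We use four known facts.
\begin{enumerate}
\item[(F1)] \citep[Lemma 3.1]{cjks}. Let $\varsigma_r^2=r(2-r)$, and let $p_r(\cdot\mid x)$ be the conditional density of $(1-r)Y+\varsigma_rZ$. For each $C_T>0$ there is a ReLU network $\mathbf b$ of depth $\mathrm{pl}(n)$, with width and sparsity $\cM^{d_X+d}\mathrm{pl}(n)$ and weights at most $e^{\mathrm{pl}(n)}$, such that for all $x$ and all $r\in[\cM^{-C_T},1-\cM^{-C_T}]$,
\[
\varsigma_r^2\int|\mathbf b(r,y,x)-\nabla\log p_r(y\mid x)|^2p_r(y\mid x)\,dy\lesssim\cM^{-2\beta}\log\cM .
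\]
\item[(F2)] \citep[Theorem 5]{sh}. A function in a $\beta$-H\"older ball on $[-1,1]^{d_X}$ is uniformly within $O(\cM^{-\beta})$ of a ReLU network of depth $O(\log n)$ with $O(\cM^{d_X}\log n)$ nonzero weights.
\item[(F3)] (\citealp{oko}; see \citealp[Appendix F.2]{cjks}). Products on $[-1/\epsilon,1/\epsilon]^2$, and reciprocals and square roots on $[\epsilon,1/\epsilon]$, are computed within $\epsilon$ by ReLU networks of size polynomial in $\log(1/\epsilon)$.
\item[(F4)] A ReLU architecture with $S$ weights and $L$ layers has pseudo-dimension $O(SL\log S)$ \citep{bartlett}. A class of pseudo-dimension $V$, bounded by $A$, has $L^2(\nu)$ covering numbers at most $(CA/\epsilon)^{CV}$ for all $\nu$ and $0<\epsilon<A$ \citep[Theorem 2.6.7]{vw}.
\end{enumerate}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
\emph{The class.} Take all ReLU networks \eqref{eq:net} of depth $\mathrm{pl}(n)$ and width $\cM^{d_X+d}\mathrm{pl}(n)$, with an unrestricted first layer and at most $\cM^{d_X+d}\mathrm{pl}(n)$ nonzero weights elsewhere. This class is invariant. At each input, a coordinate of $[N]$ is a nondecreasing function of the corresponding network output, so its pseudo-dimension is no larger. By (F4) and a union over sparsity patterns, Assumption~\ref{ass:entropy} holds with $H=\cM^{d_X+d}\mathrm{pl}(n)$.

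It remains to show that $\inf_\cV\cE\le\cM^{-2\beta}n^{o(1)}$. Let $D(t,u,x)=u+(1-t)v_{P_x}(t,u)$ be the true denoiser. By clipping and \eqref{eq:tail}, a set of inputs of probability $\epsilon$ contributes $O(A^2\epsilon+n^{-2})$ to $\cE$. We may therefore restrict attention to $\|u\|_\infty\le4\sqrt{\log n}$ and $t\le1-\cM^{-2\beta}$, and ignore $t\in[1/2,1/2+1/n]$.

\emph{The range $t\ge1/2$.} Let $\rho_t^2=t^2+(1-t)^2$ and $r=1-t/\rho_t$. Then $\varsigma_r=(1-t)/\rho_t$, and $U_t/\rho_t$ has density $p_r$. By Tweedie's formula,
\[
v_{P_x}(t,u)=t^{-1}\{u+\varsigma_r\nabla\log p_r(u/\rho_t\mid x)\}.
\]
Here $\cM^{-4\beta}/2\le r\le1-2^{-1/2}$. Replace the score by the network of (F1), with $C_T=4\beta+1$. The resulting field $\tilde v$ has mean squared error $O(\cM^{-2\beta}\log\cM)$.

The network $\mathbf b$ has Lipschitz constant $e^{\mathrm{pl}(n)}$. By (F3), the quantities $u$, $r$, $\varsigma_r$, $u/\rho_t$ and $1/t$ can be computed from $(t,u/(1-t))$ to any accuracy $e^{-\mathrm{pl}(n)}$ with $\mathrm{pl}(n)$ weights. Hence a network of the allowed size computes $u+(1-t)\tilde v$ within $n^{-3}$. After division by $1-t\ge1/n$, this error is still negligible.

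\emph{The range $t\le1/2$.} Put $\vartheta=tu/(1-t)^2$ and expand
\[
\exp\{\vartheta\cdot y-s^2|y|^2/2\}=\sum_\gamma c_\gamma y^\gamma,\qquad
\sum_\gamma2^{|\gamma|}|c_\gamma|\le e^{2\|\vartheta\|_1+2d}=n^{o(1)} .
\]
With $m_\gamma(x)=\int y^\gamma p_0(y\mid x)\,dy$ and $\mathbf e_j$ the $j$th unit multi-index, Bayes' formula reads
\[
D_j=\sum_\gamma c_\gamma m_{\gamma+\mathbf e_j}(x)\Big/\sum_\gamma c_\gamma m_\gamma(x).
\]
The denominator is at least $e^{-\|\vartheta\|_1-d/2}=n^{-o(1)}$. Truncating both sums at $|\gamma|\le\log_2n$ changes them by $n^{-1+o(1)}$ and leaves $\mathrm{pl}(n)$ terms. Each retained $c_\gamma$ is a polynomial in $(\vartheta,s^2)$ of degree $O(\log n)$. All the $m_\gamma$ lie in one $\beta$-H\"older ball. By (F2) and (F3), a network with $\cM^{d_X}\mathrm{pl}(n)$ weights computes $D$ within $\cM^{-\beta}n^{o(1)}$.

Finally, project the outputs of both networks onto $\K$, which cannot increase their errors, and join them by a ramp on $[1/2,1/2+1/n]$. This gives $\inf_\cV\cE\le\cM^{-2\beta}n^{o(1)}$, and the bound on $\delta_n$ follows. The density bounds give $\Cov(P_x)\succeq cI$, as Theorem~\ref{thm:boot} requires.
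\end{proof}

\end{document}
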